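\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title[From Local Updates to the Best Possible Balance]{From Local Updates to the Best Possible Balance: Optimal Rates for Distributed Matrix Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This paper studies the process in which the rows and columns of a nonnegative matrix are normalized one at a time, in an arbitrary order. Aletti and Naldi proved that the error on the lines normalized infinitely often vanishes exactly when the matrix has a suitable positive diagonal. We determine the limit of this error, and bound the speed of convergence, with no hypothesis on the pattern, the target sums or the order. The limit is always the Hall deficiency, which is the least error allowed by the pattern. For unit targets and an $N\times N$ matrix with positive entries in $[1/\kappa,\kappa]$, the error is within $\varepsilon$ of its limit after $O(N^2\log(2\kappa)+N^2/\varepsilon)$ rounds, however long the rounds are. Both terms are optimal, and the lower bounds apply to every order, including adaptive ones. The entries outside the deficient part converge at the same rate to limits that do not depend on the order. Applications are given to decentralized random walks and to transport kernels that have lost their support.
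\end{abstract}

\maketitle

\section{Introduction}

Given a nonnegative matrix, the matrix scaling problem asks for positive multipliers of its rows and columns that produce prescribed row and column sums; see \cite{Idel} for its history. We call a row or a column a \emph{line}. The simplest method repeatedly chooses a line and rescales it so that its sum is correct. Sinkhorn and Knopp \cite{SK} treated the \emph{alternating order}, in which all the rows are followed by all the columns. They proved convergence to a doubly stochastic matrix exactly when a positive diagonal exists. Three directions of later work concern us here.

The \textbf{speed of the alternating order} is well understood when the targets can be met asymptotically. After $k$ sweeps the $L_1$ error of the sums is $O(k^{-1/2})$ \cite{CK}, and it is $O(1/k)$ when the multipliers stay bounded \cite{DGK}. Wang obtained $O(k^{-1}\log k)$ without this assumption \cite{Wang1}, and then $O(1/k)$ \cite{Wang2}, with a coefficient that grows with the logarithmic range of the entries. The order $1/k$ is attained whenever no exact scaling exists \cite{QGGU}. Spectral bounds and further lower bounds are due to He \cite{He1,He2}.

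When \textbf{the targets cannot be met}, the alternating order oscillates between two limit matrices \cite{GR,Aas,BL,BV}. Rates for this case appear in \cite{HHS,Wang3}. These results rest on the alternation between two constraint sets, which an arbitrary order does not have.

For \textbf{other orders}, convergence in the consistent case belongs to the theory of unrestricted Bregman projections \cite{BB,Kiwiel}, and rates are known for greedy and random choices of the line \cite{AWR,KS}. The closest work to ours is that of Aletti and Naldi \cite{AN}. They take unit targets and any sequence of lines, and consider the set $\cK_0$ of lines chosen infinitely often. Their main theorem \cite[Theorem~3.4]{AN} states that the sums of these lines tend to $1$ if and only if some set of positive entries meets each line of $\cK_0$ exactly once. It gives no rate, and it does not say how large the error remains when the condition fails.

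We settle both questions, for rectangular matrices and arbitrary positive targets. Since a line may be neglected for a long time, progress is measured in \emph{rounds}: stretches of time, of any length, in which every line in use is normalized at least once. Theorem~\ref{thm:main} shows that the error decreases to a combinatorial quantity, the \emph{deficiency}, at rate $1/m$ in the number $m$ of rounds. For example, let the matrix be $N\times N$ with positive entries in $[1/\kappa,\kappa]$, let the targets be $1$, and let all lines be in use. If $\nu$ is the size of a maximum matching in the pattern, then in every order
\[
0\le \sum_i\Big|\sum_j (W_t)_{ij}-1\Big|+\sum_j\Big|\sum_i (W_t)_{ij}-1\Big|-2(N-\nu)\le\frac{544N^2}{m-m_0}
\]
after $m>m_0=\lceil 1092N^2\log(7\kappa)\rceil$ rounds. Thus the rate of \cite{Wang2} needs neither alternation nor feasibility, and the size of the entries affects only the waiting time $m_0$. Theorem~\ref{thm:limit} gives the same bound for the entries outside the deficient part. Theorem~\ref{thm:lower} shows that the coefficient $N^2$ and the waiting time are both of optimal order. It also shows that no rule for choosing the lines improves on them in the worst case.

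The main new tool is Proposition~\ref{prop:round}. The classical convex potential of matrix scaling is unbounded below when the targets cannot be met. We replace it with the largest decrease of the potential available within a box, and we follow an optimizer backwards in time through a round. The loss is paid once per line rather than once per step, so the length of the round disappears.

Other ingredients have precedents. Boxes of logarithmic multipliers are used algorithmically in \cite{CMTV}, and bounds on approximate multipliers appear in \cite{ALOW,Wang1}. Bounding the potential gap by the error times the size of the multipliers is the method of \cite{DGK}. The division into a global and a local phase, and the separation parameter $\Delta$, follow \cite{Wang1,Wang2}. All the versions needed here are proved in full.

The second section sets up the notation and proves the inequality for one round. The third contains the main theorem, the convergence of the entries and the lower bounds. The fourth returns to the two applications considered in \cite{AN}.

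\section{Lines, charges and deficiency}

Matrices are nonnegative and, unless they arise as submatrices, have no null line. Let $V$ be the set of lines and $n=|V|$. The letter $i$ denotes a row, $j$ a column, and $v,w$ arbitrary lines. Put $\chi_i=1$ and $\chi_j=-1$. We write $W_{vw}$ for the entry where $v$ and $w$ cross, with $W_{vw}=0$ if both are rows or both are columns, and $s_v(W)=\sum_wW_{vw}$.

Fix targets $\tau_v>0$ and put $M=\sum_{v\in V}\tau_v$. The \emph{unit case} is that of an $N\times N$ matrix with $\tau\equiv1$, so that $M=n=2N$. Fix also a nonempty set $\cK\subseteq V$ of lines in use.

\begin{defn}[Charge and error]
The \emph{charge} of the line $v$ is $q_v(W)=\chi_v(\tau_v-s_v(W))$. With $q_v^\pm$ its positive and negative parts, define
\[
d^\pm(W)=\sum_{v\in\cK}q_v^\pm(W),\qquad d_\cK(W)=d^+(W)+d^-(W)=\sum_{v\in\cK}|s_v(W)-\tau_v|.
\]
\end{defn}

For $h\in\mathbb{R}^V$ we have
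\begin{equation}\label{eq:pair}
\langle q(W),h\rangle=\sum_v\chi_v\tau_vh_v-\sum_{i,j}W_{ij}(h_i-h_j).
\end{equation}
Taking $h=\one_S$ with $S\subseteq V$ gives
\begin{equation}\label{eq:cut}
\sum_{v\in S}q_v(W)=b(S)+X_S(W)-Y_S(W),
\end{equation}
where
\[
b(S)=\sum_{v\in S}\chi_v\tau_v,\qquad X_S(W)=\sum_{i\notin S,\ j\in S}W_{ij},\qquad Y_S(W)=\sum_{i\in S,\ j\notin S}W_{ij}.
\]

\begin{defn}[Deficiency]
A set $S\subseteq V$ is \emph{closed} if $Y_S(W)=0$. Put
\[
\delta^+=\max\{b(S)\colon S\subseteq\cK,\ S\text{ closed}\},
\]
and let $\delta^-$ be the same quantity for $W^\top$. The \emph{deficiency} is $\delta_\cK=\delta^++\delta^-$.
\end{defn}

The deficiency depends on $W$ only through its pattern. The empty set is closed, so $0\le\delta^\pm\le M$. By \eqref{eq:cut},
\begin{equation}\label{eq:weak}
d^\pm(W)\ge\delta^\pm;
\end{equation}
compare \cite[Lemma~2.2]{HHS}. In the unit case with $\cK=V$, the K\H{o}nig--Ore formula \cite{Schrijver} gives $\delta^+=\delta^-=N-\nu$. Here $\nu$ is the largest number of positive entries no two of which share a line.

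\begin{rem}\label{rem:transpose}
Transposition changes the sign of every charge, so it exchanges $(d^+,\delta^+)$ with $(d^-,\delta^-)$. It is therefore enough to estimate $d^+$.
\end{rem}

\subsection{A single normalization}

The operator $T_v$ multiplies the line $v$ by $\tau_v/s_v(W)$. Throughout this subsection,
\[
v\in\cK,\qquad W'=T_vW,\qquad p_w=W_{vw}/s_v(W).
\]
Thus $p$ is a probability vector with $p_v=0$. The first lemma is a weighted form of the monotonicity in \cite[Proposition~2.2]{AN}.

\begin{lem}\label{lem:transport}
For every $\varphi\in[0,\infty)^V$,
\[
\sum_wq_w^+(W')\varphi_w\le\sum_{w\ne v}q_w^+(W)\varphi_w+q_v^+(W)\sum_wp_w\varphi_w .
\]
In particular, $d^+(W')\le d^+(W)$.
\end{lem}
\begin{proof}
We have $W'_{vw}-W_{vw}=p_w(\tau_v-s_v(W))$, and $\chi_w=-\chi_v$ when $p_w>0$. Hence $q_v(W')=0$ and $q_w(W')=q_w(W)+p_wq_v(W)$ for $w\ne v$. The inequality follows from the subadditivity of the positive part. For the last assertion take $\varphi=\one_\cK$.
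\end{proof}

\begin{defn}[Gain]
For $h\in\mathbb{R}^V$ let $W[h]_{ij}=W_{ij}e^{h_i-h_j}$ and
\[
\Gamma(W,h)=\sum_w\chi_w\tau_wh_w-\sum_{i,j}W_{ij}\big(e^{h_i-h_j}-1\big).
\]
For $H\ge0$ let
\[
\cH(H)=\{h\in[0,H]^V\colon h_w=0\text{ for }w\notin\cK\},\qquad G(W,H)=\max_{h\in\cH(H)}\Gamma(W,h).
\]
\end{defn}

Put $\psi(x)=e^x-1-x\ge0$. From the definition and \eqref{eq:pair},
\begin{equation}\label{eq:gain}
\Gamma(W,h)=\langle q(W),h\rangle-\sum_{i,j}W_{ij}\psi(h_i-h_j),\qquad \Gamma(W,f+g)=\Gamma(W,f)+\Gamma(W[f],g).
\end{equation}
Consequently $\nabla_h\Gamma(W,h)=q(W[h])$, and
\begin{equation}\label{eq:trivial}
0\le G(W,H)\le H\,d^+(W).
\end{equation}

\begin{lem}\label{lem:back}
Let $h'\in\mathbb{R}^V$ and $\theta\ge0$, and put
\[
\bar h=-\chi_v\log\sum_wp_we^{-\chi_vh'_w}.
\]
Let $h$ agree with $h'$ outside $v$, with $h_v=\bar h+\theta$.
\begin{enumerate}
\item[(i)] We have $\bar h\ge\min_wh'_w$ and $e^{\bar h}\le\sum_wp_we^{h'_w}$.
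\item[(ii)] If $\theta=0$, then $T_v(W[h'])=W'[h]$ and $\Gamma(W,h)\ge\Gamma(W',h')$.
\item[(iii)] If $q_v(W)\ge0$, then $\Gamma(W,h)\ge\Gamma(W',h')+(1-e^{-\theta})q_v(W)-\tau_v\psi(\theta)$.
\end{enumerate}
\end{lem}
\begin{proof}
The number $e^{\bar h}$ is the weighted harmonic mean of the $e^{h'_w}$ when $v$ is a row, and their weighted arithmetic mean when $v$ is a column. This gives (i).

Write $\chi=\chi_v$, $\tau=\tau_v$ and $s=s_v(W)$. For $\theta=0$, the matrices $T_v(W[h'])$ and $W'[h]$ both have entries $\tau p_we^{\chi(\bar h-h'_w)}$ on the line $v$, and they agree elsewhere.

The terms of $\Gamma(W',h')$ and $\Gamma(W,h)$ that do not involve $v$ coincide. The remaining terms of $\Gamma(W',h')$ add up to
\[
\chi\tau h'_v-\tau\big(e^{\chi(h'_v-\bar h)}-1\big)=\chi\tau\bar h-\tau\psi\big(\chi(h'_v-\bar h)\big)\le\chi\tau\bar h .
\]
Those of $\Gamma(W,h)$ add up to
\[
\chi\tau(\bar h+\theta)-s(e^{\chi\theta}-1)=\chi\tau\bar h+q_v(W)\,\chi(e^{\chi\theta}-1)-\tau\psi(\chi\theta).
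\]
Taking $\theta=0$ completes (ii). Part (iii) follows from $\chi(e^{\chi\theta}-1)\ge1-e^{-\theta}$ and $\psi(\chi\theta)\le\psi(\theta)$.
\end{proof}

\subsection{Rounds of normalizations}

\begin{defn}[Rounds]
A \emph{$\cK$-sequence} is a sequence $W_t=T_{v_t}W_{t-1}$, $t\ge1$, with all $v_t\in\cK$. An interval of integers $(t_0,t_1]$ is a \emph{round} if every line of $\cK$ equals $v_t$ for some $t$ in it. We denote by $m(t)$ the largest number of disjoint rounds in $(0,t]$.
\end{defn}

An interval that contains $m\ge1$ disjoint rounds can be partitioned into $m$ rounds. By Lemma~\ref{lem:transport}, $d^+(W_t)$ is nonincreasing along a $\cK$-sequence.

\begin{lem}\label{lem:first}
If $m(t)\ge1$, then $d^+(W_t)\le2M$.
\end{lem}
\begin{proof}
The rows contribute at most $M$, since $q_i^+\le\tau_i$. Assign each entry in a column of $\cK$ to whichever of its two lines was normalized more recently. The entries assigned to a line $v$ have not changed since its last normalization, so their sum is at most $\tau_v$. For $j\in\cK$, it follows that $q_j^+$ is at most the sum of the entries of column $j$ assigned to rows. Hence the columns also contribute at most $M$.
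\end{proof}

The next inequality does not involve the length of the round.

\begin{prop}\label{prop:round}
Let $(t_0,t_1]$ be a round of a $\cK$-sequence. For all $H\ge0$ and $\beta>0$,
\[
G(W_{t_0},H+\beta)\ge G(W_{t_1},H)+(1-e^{-\beta})\,d^+(W_{t_1})-M\psi(\beta).
\]
\end{prop}
\begin{proof}
Put $\lambda=1-e^{-\beta}$. Call $t\in(t_0,t_1]$ a \emph{first time} if $v_t$ has not occurred earlier in this round. Each line of $\cK$ has exactly one first time.

Going backwards from $t_1$ to $t_0$, we construct vectors $h^t$ and $\varphi^t$ that vanish outside $\cK$ and satisfy
\begin{equation}\label{eq:invariant}
0\le\varphi^t_w\le1,\qquad 1\le e^{h^t_w}\le e^{H+\beta}(1-\lambda\varphi^t_w)\qquad(w\in V).
\end{equation}
Let $h^{t_1}$ attain $G(W_{t_1},H)$ and let $\varphi^{t_1}=\one_\cK$. Then \eqref{eq:invariant} holds because $e^{\beta}(1-\lambda)=1$.

Suppose that $h^t$ and $\varphi^t$ are given. Let $v=v_t$, and let $p$ and $\bar h$ be as in Lemma~\ref{lem:back} for $W=W_{t-1}$ and $h'=h^t$. Put $\bar\varphi=\sum_wp_w\varphi^t_w$. We change only the coordinate $v$, setting $h^{t-1}_v=\bar h+\theta$ and
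\[
(\varphi^{t-1}_v,\theta)=
\begin{cases}
(\bar\varphi,\,0)&\text{if $t$ is not a first time};\\
(0,\,0)&\text{if $t$ is a first time and }q_v(W_{t-1})\le0;\\
\big(0,\,-\log(1-\lambda\bar\varphi)\big)&\text{if $t$ is a first time and }q_v(W_{t-1})>0.
\end{cases}
\]
In all cases $0\le\theta\le\beta$. Lemma~\ref{lem:back}(i) gives $1\le e^{\bar h}\le e^{H+\beta}(1-\lambda\bar\varphi)$, so \eqref{eq:invariant} holds at time $t-1$.

Let $\Gamma_t=\Gamma(W_t,h^t)$ and $\Sigma_t=\sum_wq_w^+(W_t)\varphi^t_w$. If $t$ is not a first time, Lemmas~\ref{lem:transport} and~\ref{lem:back} give
\[
\Sigma_t-\Sigma_{t-1}\le0,\qquad \Gamma_{t-1}-\Gamma_t\ge0.
\]
If $t$ is a first time, they give
\[
\Sigma_t-\Sigma_{t-1}\le q_v^+(W_{t-1})\bar\varphi,\qquad \Gamma_{t-1}-\Gamma_t\ge\lambda\,q_v^+(W_{t-1})\bar\varphi-\tau_v\psi(\beta).
\]
Summing over the round,
\[
\Gamma_{t_0}\ge\Gamma_{t_1}+\lambda(\Sigma_{t_1}-\Sigma_{t_0})-M\psi(\beta).
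\]
Here $\Gamma_{t_1}=G(W_{t_1},H)$ and $\Sigma_{t_1}=d^+(W_{t_1})$. Each coordinate of $\varphi$ in $\cK$ is set to zero at its first time, and the backward construction does not alter it again. Hence $\Sigma_{t_0}=0$. Finally, \eqref{eq:invariant} gives $h^{t_0}\in\cH(H+\beta)$, so $\Gamma_{t_0}\le G(W_{t_0},H+\beta)$.
\end{proof}

\section{The deficiency of $W_0$ and the convergence of $(W_t)_t$}

Let $\Delta$ be the least positive difference between two of the numbers $b(S)$, $S\subseteq V$. Let $\underline w$ and $\overline w$ be the smallest and largest positive entries of $W_0$, let $\overline\tau=\max_v\tau_v$, and put
\[
\kappa=\max\{\overline\tau/\underline w,\ \overline w/\Delta\}.
\]
Since $\Delta\le\min_v\tau_v$, we have $\kappa\ge1$. In the unit case $\Delta=1$, and $\kappa$ is the least number such that the positive entries of $W_0$ lie in $[1/\kappa,\kappa]$. We can now state the main result.

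\begin{thm}\label{thm:main}
Let $(W_t)_t$ be any $\cK$-sequence, and put
\[
m_0=\Big\lceil\frac{273\,Mn\log(7\kappa)}{\Delta}\Big\rceil .
\]
Whenever $m(t)>m_0$,
\[
0\le d_\cK(W_t)-\delta_\cK\le\frac{136\,Mn}{m(t)-m_0}.
\]
\end{thm}

The proof needs some intermediate results. The first one converts an upper bound on $G$ into a rate.

\begin{lem}\label{lem:rate}
Let $0\le a\le 3M/2$, $L\ge1$ and $0<x_0\le2M$. Suppose that a $\cK$-sequence satisfies $d^+(W_{t_0})\le a+x_0$, and that for all $t\ge t_0$ and $0<x\le x_0$,
\begin{equation}\label{eq:selfbound}
d^+(W_t)\le a+x\qquad\implies\qquad G(W_t,H)\le aH+Lx\quad\text{for all }H\ge0 .
\end{equation}
If $\varepsilon>0$ and $(t_0,t_1]$ contains at least $68ML/\varepsilon$ disjoint rounds, then $d^+(W_{t_1})\le a+\varepsilon$.
\end{lem}
\begin{proof}
Suppose that $d^+(W_t)\le a+x$ with $t\ge t_0$ and $0<x\le x_0$, and that $(t,t']$ consists of $m=\lceil32ML/x\rceil$ rounds. Put $\beta=x/(8M)\le1/4$ and $\lambda=1-e^{-\beta}$. Apply Proposition~\ref{prop:round} to each round, starting from the last with $H=0$. By \eqref{eq:selfbound} and the monotonicity of $d^+$,
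\[
am\beta+Lx\ge G(W_t,m\beta)\ge m\big(\lambda\,d^+(W_{t'})-M\psi(\beta)\big).
\]
We have $\beta-\lambda\le\beta^2/2$, $\psi(\beta)\le3\beta^2/4$, $L/m\le\beta/4$ and $\lambda\ge7\beta/8$. Therefore
\[
\lambda\big(d^+(W_{t'})-a\big)\le a(\beta-\lambda)+M\psi(\beta)+\frac{Lx}{m}\le\frac32M\beta^2+\frac{\beta x}{4}=\frac{7\beta x}{16}\le\frac{\lambda x}{2}.
\]
Thus $x$ is replaced by $x/2$ after $m\le34ML/x$ rounds. Apply this successively to those of $x_0,x_0/2,x_0/4,\dots$ that exceed $\varepsilon$. The total number of rounds is at most $68ML/\varepsilon$.
\end{proof}

We verify \eqref{eq:selfbound} in two ways. The first is global. It compares $W_t$ with a nearby scaling whose error is almost minimal. For $\eta>0$ put
\[
B_\eta=\max\{1,\ \overline\tau/\underline w,\ \overline w/\eta\},\qquad R_\eta=n\log(B_\eta+3).
\]

\begin{lem}\label{lem:range}
For every $\cK$-sequence and every $t\ge0$, there is $u\in\cH(R_\eta)$ with $d^+(W_t[u])\le\delta^++\eta$.
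\end{lem}
\begin{proof}
Write $B=B_\eta$ and $R=R_\eta$. If $u$ works at time $t-1$, then Lemma~\ref{lem:back}(i),(ii) gives $T_{v_t}(W_{t-1}[u])=W_t[u']$ with $u'\in\cH(R)$. By Lemma~\ref{lem:transport}, $u'$ works at time $t$. So it suffices to treat $t=0$.

Let $u$ maximize $\Gamma(W_0,\cdot)$ on $\cH(R)$, and let $P=W_0[u]$. The gradient at $u$ is $q(P)$, so for $v\in\cK$
\begin{equation}\label{eq:kkt}
q_v(P)>0\implies u_v=R,\qquad q_v(P)<0\implies u_v=0.
\end{equation}
For $0\le c<R$, the set $S=\{v\colon u_v>c\}$ lies in $\cK$. By \eqref{eq:cut} and \eqref{eq:kkt}, it satisfies
\begin{equation}\label{eq:level}
d^+(P)=b(S)+X_S(P)-Y_S(P).
\end{equation}
Assume that $d^+(P)>\delta^++\eta$. Then $\max u=R$. Also $\min u=0$, since otherwise \eqref{eq:level} with $c=0$ would give $d^+(P)=b(V)\le\delta^+$.

Sort the coordinates as $0=u_{(1)}\le\dots\le u_{(n)}=R$, and define
\[
\gamma_k=u_{(k+1)}-u_{(k)},\qquad A_k=\sum_{l\le k}e^{u_{(l)}-u_{(k)}}\ge1,\qquad C_k=\sum_{l\ge k}e^{u_{(k)}-u_{(l)}}\ge1.
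\]
We claim that
\begin{equation}\label{eq:gap}
e^{\gamma_k}\le BA_kC_{k+1}\qquad(1\le k<n).
\end{equation}
This is clear if $\gamma_k=0$. Otherwise let $S=\{v\colon u_v>u_{(k)}\}$. If $S$ is not closed, there is a positive entry with $i\in S$ and $j\notin S$. Since $u_i>0$, \eqref{eq:kkt} gives $s_i(P)\le\tau_i$, and hence $\underline w\,e^{\gamma_k}\le P_{ij}\le\overline\tau$. If $S$ is closed, then $b(S)\le\delta^+$, and \eqref{eq:level} gives
\[
\eta<X_S(P)\le\overline w\sum_{l\le k<l'}e^{u_{(l)}-u_{(l')}}=\overline w\,A_kC_{k+1}e^{-\gamma_k}.
\]
In both cases \eqref{eq:gap} follows.

Now $A_{k+1}=1+A_ke^{-\gamma_k}$ and $C_k=1+C_{k+1}e^{-\gamma_k}$. By \eqref{eq:gap},
\[
\frac{A_{k+1}}{A_k}\cdot\frac{C_k}{C_{k+1}}=\Big(\frac1{A_k}+e^{-\gamma_k}\Big)\Big(\frac1{C_{k+1}}+e^{-\gamma_k}\Big)\le(B+3)e^{-\gamma_k}.
\]
Multiplying over $k$ and using $A_1=C_n=1$, we get $1\le A_nC_1\le(B+3)^{n-1}e^{-R}<1$, a contradiction.
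\end{proof}

\begin{prop}\label{prop:global}
Let $(W_t)_t$ be a $\cK$-sequence and $0<\eta\le M/2$. If $m(t)\ge2$, then
\[
d^+(W_t)\le\delta^++\eta+\frac{68\,MR_\eta}{m(t)-1}.
\]
\end{prop}
\begin{proof}
Put $a=\delta^++\eta$ and $R=R_\eta$. We apply Lemma~\ref{lem:rate} from the end of the first round, with $L=R$ and $x_0=2M$; Lemma~\ref{lem:first} allows this choice of $x_0$. It remains to check \eqref{eq:selfbound}. Let $W$ be a term of the sequence with $d^+(W)\le a+x$, and let $u$ be given by Lemma~\ref{lem:range}.

For $H\le R$ the required bound follows from \eqref{eq:trivial}. For $H>R$ and $h\in\cH(H)$, define coordinatewise
\[
g=\min\{(h-u)^+,\,H-R\},\qquad f=h-g.
\]
Then $g\in\cH(H-R)$. Each $f_v$ is nonnegative and equals $\min\{h_v,u_v\}$ or $h_v-H+R$, so $f\in\cH(R)$.

Both $g$ and $f-u$ are obtained by applying a nondecreasing real function to the coordinates of $h-u$. Hence $(W[f]_{ij}-W[u]_{ij})(g_i-g_j)\ge0$ for all $i,j$. By \eqref{eq:gain} and \eqref{eq:pair},
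\[
\Gamma(W[f],g)\le\langle q(W[f]),g\rangle\le\langle q(W[u]),g\rangle\le(H-R)a.
\]
Together with \eqref{eq:trivial}, this gives
\[
\Gamma(W,h)=\Gamma(W,f)+\Gamma(W[f],g)\le R(a+x)+(H-R)a=aH+Rx.\qedhere
\]
\end{proof}

With $\eta=M/m$, Proposition~\ref{prop:global} already gives a rate $O(m^{-1}\log m)$ that does not involve $\Delta$. The second form of \eqref{eq:selfbound} removes the logarithm and the dependence on the entries.

\begin{lem}\label{lem:local}
If $0<x\le\Delta/2$ and $d^+(W)\le\delta^++x$, then $G(W,H)\le\delta^+H+nx$ for all $H\ge0$.
\end{lem}
\begin{proof}
Write $h\in\cH(H)$ as $\sum_k\gamma_k\one_{S_k}$, with at most $n$ nested sets $S_k\subseteq\cK$, $\gamma_k>0$ and $\sum_k\gamma_k\le H$. For fixed $i,j$, the nonzero numbers among $\gamma_k(\one_{S_k}(i)-\one_{S_k}(j))$ have the same sign. The function $\psi$ is convex with $\psi(0)=0$, so it is superadditive on each half-line. Thus \eqref{eq:gain} gives $\Gamma(W,h)\le\sum_k\Gamma(W,\gamma_k\one_{S_k})$.

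Since $\delta^+\ge0$, it suffices to prove that $E:=\Gamma(W,\gamma\one_S)-\delta^+\gamma\le x$ for $S\subseteq\cK$ and $\gamma>0$. Put $c=b(S)-\delta^+$, $X=X_S(W)$ and $Y=Y_S(W)$. By the definition of $\Gamma$ and by \eqref{eq:cut},
\[
E=c\gamma+X(1-e^{-\gamma})-Y(e^\gamma-1),\qquad c+X-Y\le x.
\]
If $c\le0$, the inequalities $1-e^{-\gamma}\le\gamma\le e^\gamma-1$ give $E\le(c+X-Y)(1-e^{-\gamma})\le x$. If $c>0$, then $c\ge\Delta$, because $\delta^+$ is a value of $b$. Hence $Y\ge\Delta-x\ge x$, and
\[
E=(c+X-Y)\gamma-X\psi(-\gamma)-Y\psi(\gamma)\le x(\gamma-\gamma^2/2)\le x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is \eqref{eq:weak}. Partition $(0,t]$ into $m(t)$ rounds, and let $t_0$ be the end of round number $m_0$. For $\eta=\Delta/4$ we have $B_\eta\le4\kappa$, so $R_\eta\le n\log(7\kappa)$ and $m_0-1\ge272MR_\eta/\Delta$. Proposition~\ref{prop:global} yields $d^+(W_{t_0})\le\delta^++\Delta/2$.

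By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:rate} with $a=\delta^+$, $L=n$ and $x_0=\Delta/2$. This gives
\[
d^+(W_t)-\delta^+\le\frac{68\,Mn}{m(t)-m_0}.
\]
Transposition preserves $M$, $n$, $\Delta$ and $\kappa$. By Remark~\ref{rem:transpose}, the same bound holds for $d^-(W_t)-\delta^-$. Adding the two bounds finishes the proof.
\end{proof}

\begin{cor}\label{cor:any}
Let $(v_t)_t$ be any sequence of lines, let $W_t=T_{v_t}W_{t-1}$, and let $\cK_0$ be the set of lines that occur infinitely often. Then
\[
\sum_{v\in\cK_0}|s_v(W_t)-\tau_v|\ \mathop{\longrightarrow}\limits_{t\to\infty}\ \delta_{\cK_0}.
\]
\end{cor}
\begin{proof}
A tail of the sequence is a $\cK_0$-sequence with infinitely many rounds. Its first term has the pattern of $W_0$, so Theorem~\ref{thm:main} applies with the same deficiency.
\end{proof}

\subsection{Convergence of the entries}

When $\delta_\cK>0$ the matrices cannot converge, but the oscillation is confined to a fixed submatrix. Choose sets $S^+,S^-\subseteq\cK$ that attain $\delta^+$ and $\delta^-$, and put $U=V\setminus(S^+\cup S^-)$. When $\delta_\cK=0$ we take $S^\pm=\varnothing$, so that $U=V$.

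\begin{thm}\label{thm:limit}
Let $(W_t)_t$ be a $\cK$-sequence with $m(t)\to\infty$, and let $e_t=d_\cK(W_t)-\delta_\cK$. The entries of $W_t$ with exactly one line in $U$ have sum at most $e_t$. Moreover, there is a matrix $W_\infty$ indexed by the lines of $U$, independent of the order of the normalizations, such that
\[
|(W_t)_{ij}-(W_\infty)_{ij}|\le e_t\qquad(i,j\in U,\ t\ge0).
\]
The whole sequence $(W_t)_t$ converges if and only if $\delta_\cK=0$.
\end{thm}

The proof uses the following stability estimate, in which null lines are allowed.

\begin{lem}\label{lem:stable}
If $h$ vanishes outside $\cK$, then for all $i,j$,
\[
|W[h]_{ij}-W_{ij}|\le\sum_{v\in\cK}|q_v(W[h])-q_v(W)|.
\]
\end{lem}
\begin{proof}
We may assume $h_i\ne h_j$. Choose $c\ne0$ strictly between them. Let $S=\{v\colon h_v>c\}$ if $c>0$, and $S=\{v\colon h_v<c\}$ if $c<0$. Then $S\subseteq\cK$, and \eqref{eq:pair} gives
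\[
\sum_{v\in S}\big(q_v(W)-q_v(W[h])\big)=\sum_{i',j'}\big(W[h]_{i'j'}-W_{i'j'}\big)\big(\one_S(i')-\one_S(j')\big).
\]
The nonzero terms on the right have the same sign, and the term $(i,j)$ has absolute value $|W[h]_{ij}-W_{ij}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $S^+$ is closed, $X_{S^+}(W_t)$ is the sum of all entries with exactly one line in $S^+$. By \eqref{eq:cut},
\[
d^+(W_t)\ge\delta^++X_{S^+}(W_t)+\sum_{v\in\cK\cap U}q_v^+(W_t).
\]
Let $Z_t$ be the sum of the entries with exactly one line in $U$, and let $W_t|_U$ be the submatrix on $U$. Adding the transposed inequality, we obtain
\[
e_t\ge Z_t+\sum_{v\in\cK\cap U}|q_v(W_t)|\ge\sum_{v\in\cK\cap U}|q_v(W_t|_U)|.
\]
This proves the first assertion.

Let $(W'_t)_t$ be a second such sequence with $W'_0=W_0$, possibly the same one, and define $e'_t$ accordingly. For any $t,t'$ we have $W'_{t'}=W_t[h]$ for some $h$ vanishing outside $\cK$. Lemma~\ref{lem:stable}, applied to the submatrices on $U$, gives
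\[
|(W_t)_{ij}-(W'_{t'})_{ij}|\le e_t+e'_{t'}\qquad(i,j\in U).
\]
Both errors tend to zero by Theorem~\ref{thm:main}. Hence the submatrices converge to a common limit, and letting $t'\to\infty$ gives the stated bound.

In particular, $(W_t)_t$ converges when $\delta_\cK=0$. Conversely, each $v\in\cK$ satisfies $s_v(W_t)=\tau_v$ infinitely often. So convergence forces $d_\cK(W_t)\to0$, and then $\delta_\cK=0$ by \eqref{eq:weak}.
\end{proof}

\begin{rem}
In the unit case, $\delta_\cK=0$ if and only if there is a \emph{positive $\cK$-diagonal}, that is, a set of positive entries meeting each line of $\cK$ exactly once. Such a set matches the rows of any closed $S\subseteq\cK$ to distinct columns of $S$. Thus $\delta^+=0$, and likewise $\delta^-=0$.

Conversely, let $\delta_\cK=0$. Consider the polyhedron of nonnegative matrices supported on the pattern of $W_0$ with unit sums on $\cK$. It contains $W_\infty$, and it has an integer vertex because bipartite incidence matrices are totally unimodular \cite{Schrijver}. This vertex provides the diagonal. Hence \cite[Theorem~3.4]{AN} is the part of Corollary~\ref{cor:any} that decides whether the limit is zero.
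\end{rem}

\subsection{Optimality of the rate}

We now take the unit case with $\cK=V$. The next result counts single normalizations and places no condition on how the lines are chosen.

\begin{thm}\label{thm:lower}
Let $N\ge9$ and $\kappa\ge1$. Let $W_0$ have entries $(W_0)_{kk}=1/\kappa$ and $(W_0)_{k,k+1}=1$, and zeros elsewhere, so that $\delta_V=0$. For every sequence of normalizations,
\[
d_V(W_t)\le\frac14\quad\implies\quad t\ge\frac{N^3\log(4\kappa)}{128},
\qquad\text{and}\qquad
\limsup_{t\to\infty}\,t\,d_V(W_t)\ge\frac{N^3}{128}.
\]
\end{thm}
\begin{proof}
Put $a_k=\min\{k,N-k\}$ and $Q=\sum_{k=1}^{N-1}a_k=\lfloor N^2/4\rfloor$. Since $N\ge9$, both $Q-N$ and $Q\log2$ are at least $N^2/8$. Define
\begin{equation}\label{eq:Phi}
\Phi(W)=\sum_k\psi(\log W_{kk})+\sum_{k\ne l}W_{kl}=\sum_{k,l}W_{kl}-N-\sum_k\log W_{kk}
\end{equation}
and
\[
\Lambda(W)=\sum_{k=1}^{N-1}a_k\log\frac{W_{k+1,k+1}}{W_{k,k+1}}.
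\]
Then $\Phi\ge0$, $\Phi(W_0)\le N\log(4\kappa)$ and $\Lambda(W_0)=-Q\log\kappa$.

Normalizing a line of sum $e^\ell$ decreases $\Phi$ by exactly $\psi(\ell)$; this is the usual entropy decrement, as in \cite{AWR}. A column normalization leaves $\Lambda$ unchanged. A row normalization changes it by at most $|\ell|$, since $|a_k-a_{k-1}|\le1$. From $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$, we get $\psi(\ell)\ge\psi(-|\ell|)\ge\ell^2/(2+|\ell|)$. Hence $|\ell|\le\sqrt{2\psi(\ell)}+\psi(\ell)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:speed}
\Lambda(W_{t_1})-\Lambda(W_{t_0})\le\sqrt{2(t_1-t_0)\Phi(W_{t_0})}+\Phi(W_{t_0})\qquad(t_0\le t_1).
\end{equation}

Next let $W$ have the pattern of $W_0$, with $d=d_V(W)\le1/4$. The charges sum to zero, so $d^+(W)=d^-(W)=d/2$. Applying \eqref{eq:cut} to the rows and columns of index greater than $k$ gives $0<W_{k,k+1}\le d/2$. Each row sum is within $d/2$ of $1$, so $|W_{kk}-1|\le d$. Using $\psi(\log y)\le(y-1)^2/y$, we obtain
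\begin{equation}\label{eq:small}
\Lambda(W)\ge Q\log(1/d),\qquad\Phi(W)\le Nd.
\end{equation}

If $d_V(W_t)\le1/4$, then \eqref{eq:speed} and \eqref{eq:small} yield
\[
(Q-N)\log(4\kappa)\le\sqrt{2tN\log(4\kappa)},
\]
which is the first assertion.

For the second, suppose that $d_V(W_t)\le C/t$ for all large $t$. By \eqref{eq:speed} and \eqref{eq:small}, for all large $r$,
\[
\Lambda(W_{2^{r+1}})-\Lambda(W_{2^r})\le\sqrt{2NC}+NC2^{-r},\qquad\Lambda(W_{2^r})\ge Q\log(2^r/C).
\]
Comparing the growth in $r$ gives $\sqrt{2NC}\ge Q\log2\ge N^2/8$. Hence $C\ge N^3/128$.
\end{proof}

\begin{rem}
A cyclic order has rounds of length $2N$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore determine two worst cases over matrices and orders, for unit targets and up to absolute constants. The number of rounds needed for $d_V-\delta_V\le1/4$ has order $N^2\log(2\kappa)$, and $\limsup_t m(t)(d_V(W_t)-\delta_V)$ has order $N^2$.

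If single normalizations are counted instead, every order with rounds of length $O(N)$ is worst-case optimal in both respects. In particular, the greedy rule of \cite{AWR} cannot gain more than a constant factor in these worst cases.
\end{rem}

\section{Applications}

We return to the two situations examined in \cite[Section~4]{AN}. For the first we obtain a rate. For the second we identify what the normalizations compute when they do not converge.

\subsection{Decentralized random walks}

Consider the unit case, and view $W_0$ as a weighted digraph on $\{1,\dots,N\}$. An agent at the vertex $k$ normalizes column $k$ and then row $k$. It then moves to a vertex drawn from the new row $k$. Let $W_0^+$ be obtained from $W_0$ by erasing the entries that lie on no positive diagonal. When $W_0^+$ is irreducible, the matrices converge almost surely \cite[Theorem~4.2]{AN}.

\begin{prop}
If $W_0$ has a positive diagonal and $W_0^+$ is irreducible, then almost surely the matrix after $T$ moves is within $O(1/T)$ of its doubly stochastic limit.
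\end{prop}
\begin{proof}
Define $\Phi$ as in \eqref{eq:Phi} relative to any positive diagonal. Since $\Phi$ never increases, the entries of that diagonal stay bounded away from zero. Hence all entries in the pattern of $W_0^+$ remain at least $c$, for some $c\in(0,1]$ depending only on $W_0$.

From any vertex there is a path in this pattern, of length at most $N^2$, that enters every vertex. Given the past, each block of $N^2$ moves therefore produces a round with probability at least $c^{N^2}$. By the strong law for bounded martingale differences, the number of rounds almost surely grows at least linearly in $T$. Since $\delta_V=0$, Theorems~\ref{thm:main} and~\ref{thm:limit} give the result.
\end{proof}

\subsection{Transport kernels that have lost their support}

In entropic optimal transport the row targets and the column targets are probability vectors, so $M=2$. Underflow may erase so many entries of the kernel $W_0$ that no coupling is supported on the remaining ones. Suppose that no line is erased completely. Let $F$ be the largest total mass of a nonnegative matrix supported on the remaining entries, with no line sum exceeding its target.

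The max-flow min-cut theorem \cite{Schrijver} gives $\delta^+=\delta^-=1-F$ for $\cK=V$. By Theorem~\ref{thm:main}, in every order and whenever $m(t)>m_0$,
\[
0\le\frac12\,d_V(W_t)-(1-F)\le\frac{136\,n}{m(t)-m_0}.
\]
Thus half of the marginal error converges to the mass that the damaged kernel cannot transport. The regularization parameter enters this bound only through $F$ and the waiting time $m_0$.

\begin{thebibliography}{99}

\bibitem{Aas} E.~Aas, \emph{Limit points of the iterative scaling procedure}, Ann. Oper. Res. 215 (2014); arXiv:1207.5462.

\bibitem{AN} G.~Aletti and G.~Naldi, \emph{From local updates to global balance: a framework for distributed matrix scaling}, arXiv:2506.08035.

\bibitem{ALOW} Z.~Allen-Zhu, Y.~Li, R.~Oliveira and A.~Wigderson, \emph{Much faster algorithms for matrix scaling}, FOCS 2017; arXiv:1704.02315.

\bibitem{AWR} J.~Altschuler, J.~Weed and P.~Rigollet, \emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, NeurIPS 2017.

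\bibitem{BV} A.~Baradat and E.~Ventre, \emph{Convergence of the Sinkhorn algorithm when the Schr\"odinger problem has no solution}, arXiv:2207.02977.

\bibitem{BB} H.~H.~Bauschke and J.~M.~Borwein, \emph{Legendre functions and the method of random Bregman projections}, J. Convex Anal. 4 (1997), 27--67.

\bibitem{BL} J.~Brossard and C.~Leuridan, \emph{Iterated proportional fitting procedure and infinite products of stochastic matrices}, arXiv:1606.09126.

\bibitem{CK} D.~Chakrabarty and S.~Khanna, \emph{Better and simpler error analysis of the Sinkhorn--Knopp algorithm for matrix scaling}, arXiv:1801.02790.

\bibitem{CMTV} M.~B.~Cohen, A.~Madry, D.~Tsipras and A.~Vladu, \emph{Matrix scaling and balancing via box constrained Newton's method and interior point methods}, FOCS 2017.

\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin, \emph{Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm}, ICML 2018.

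\bibitem{GR} C.~Gietl and F.~P.~Reffel, \emph{Accumulation points of the iterative proportional fitting procedure}, Metrika 76 (2013).

\bibitem{HHS} K.~Hayashi, H.~Hirai and K.~Sakabe, \emph{Finding Hall blockers by matrix scaling}, arXiv:2204.07425.

\bibitem{He1} K.~He, \emph{Phase transition of the Sinkhorn--Knopp algorithm}, arXiv:2507.09711.

\bibitem{He2} K.~He, \emph{Global Sinkhorn convergence and spectral stability of matrix scaling}, arXiv:2611.08963.

\bibitem{Idel} M.~Idel, \emph{A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps}, arXiv:1609.06349.

\bibitem{Kiwiel} K.~C.~Kiwiel, \emph{Free-steering relaxation methods for problems with strictly convex costs and linear constraints}, IIASA Working Paper WP-94-089, 1994.

\bibitem{KS} V.~Kostic and S.~Salzo, \emph{The method of Bregman projections in deterministic and stochastic convex feasibility problems}, preprint, 2021.

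\bibitem{QGGU} Z.~Qu, A.~Galichon, W.~Gao and J.~Ugander, \emph{On Sinkhorn's algorithm and choice modeling}, arXiv:2310.00260.

\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{SK} R.~Sinkhorn and P.~Knopp, \emph{Concerning nonnegative matrices and doubly stochastic matrices}, Pacific J. Math. 21 (1967), 343--348.

\bibitem{Wang1} G.~Wang, \emph{Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case}, arXiv:2604.26265.

\bibitem{Wang2} G.~Wang, \emph{Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis}, arXiv:2606.28973.

\bibitem{Wang3} G.~Wang, \emph{Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization}, arXiv:2607.00665.

\end{thebibliography}

\end{document}
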